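# The Exact Scaling Exponent of Koopman Predictors for Controlled Nonlinear Systems with Stochastic Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman predictor bridges a measurement outage by propagating a latent state linearly, and it is re-encoded when a measurement arrives. This paper determines how the best possible accuracy of such a predictor scales with its latent dimension $n$. The plant is smooth, noise-free and $d$-dimensional. It is driven by independent random inputs, is controllable on a bounded reachable set, and satisfies rank conditions on its linearization and its variational equation. Outages follow a two-mode Markov chain with persistence probability $p_{11}$. Over all encoders, input-dependent latent matrices and linear decoders, the least mean-square prediction error is shown to be $n^{-\kappa/d+o(1)}$. Here $\kappa$ solves $p_{11}e^{\Lambda(\kappa)}=1$, and $\Lambda$ is the moment Lyapunov exponent of the plant. If the equation has no root, the error decays faster than every power of $n$. The law holds for each individual plant, and a fixed Fourier dictionary attains it. When the reachable set is a whole torus and $\kappa$ is finite, learning the encoder gains at most constant factors in dimension and error. For a ring of rotors, an arbitrarily weak coupling changes the decay from $O(n^{-2})$ to $n^{-2/d+o(1)}$ at an explicit outage probability.

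## 1 Introduction

When feedback is interrupted by occlusion or packet loss, a predictive controller must rely on its model for a random length of time. Koopman models are attractive in this setting because they propagate a lifted state linearly [2,3]. Their lifting is increasingly learned by a neural encoder [4,5], in the hope that a small learned dictionary can replace a large fixed one.

Liu, Wu, Zhang, Du and Han [1] combine such an encoder with Markov dropouts and measurement-triggered resets. They bound the mean-square prediction error in terms of the model residual and use the bound to tighten constraints. The size of the residual is left open, and their numerical safety radius is computed with the residual set to zero. The usefulness of this approach therefore depends on a prior question: how accurate can any lifted model of a given dimension be across random outages?

Existing results answer other parts of this question. Exact finite-dimensional linear and bilinear liftings are known to require special structure [7–9], but this gives no approximation rate. Convergence rates are available for prescribed dictionaries [10,11]. The closest work on learned dictionaries is that of Abuduweili et al. [12], who derive a scaling law from an assumed regularity of the observables; see also [13]. These results do not exclude a much better encoder for the particular plant at hand. On the networked side, critical dropout probabilities have been studied for linear and nonlinear estimators [15,16], with no restriction on model dimension.

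This paper identifies the optimal exponent from the plant and the channel alone. The main contributions, all under Assumption 1 and independent random inputs, are as follows:

- **A lower bound for every encoder.** If $\kappa<\infty$, every $n$-dimensional model with a linear decoder has error at least $c\,n^{-\kappa/d-\delta}$, for each $\delta>0$. This covers the time-invariant models of [1,2], bilinear models and the input-dependent models of [6].
- **A matching construction.** Extended dynamic mode decomposition (EDMD) with a Fourier dictionary and exact, input-dependent Galerkin matrices attains the exponent $\kappa/d$. On a fully reachable torus with $\kappa<\infty$, it is optimal up to constant factors.
- **A limit on residual-based certificates.** For models with suitably bounded latent matrices, the law gives a lower bound on the residual used in [1].

Several ideas come from elsewhere. An equation of the form $p_{11}e^{\Lambda(\kappa)}=1$ governs the tails of random recursions [17] and appears in the physics of passive scalars with finite lifetime [18]. Controllability of the tangent and two-point motions is a standard tool for random flows [19,20]. Lemma 2 is a derivative estimate in the spirit of Yomdin [21]. Lower bounds for linear decoders through covariance operators appear in [14]. The central new step, Lemma 5, shows that a few free inputs spread the high-frequency part of any observable over as many directions as the state dimension permits. It is a nonlinear counterpart of the orthogonality relations for the affine group [22].

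*Notation:* $\mathbb T=\mathbb R/2\pi\mathbb Z$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and for functions the $L^2$ norm with respect to normalized Lebesgue measure on $\mathbb T^d$. The measure of a set $E$ is $|E|$. The projection onto the Fourier modes $\xi\in\mathbb Z^d$ with $\|\xi\|\le K$ is $P_K$, and $P_K^\perp=I-P_K$. Positive constants $c,C$ may change between lines. They may depend on the plant, the input law, the channel and fixed exponents, but never on $n$, $K$ or the model.

## 2 Problem Formulation

### 2.1 Nonlinear Plant and Excitation

Consider
$$x_{k+1}=F(x_k,u_k),\qquad x_k\in\mathbb R^{d_1}\times\mathbb T^{d_2},\quad d=d_1+d_2,$$
with $F\in C^\infty$. The input set $\mathcal U\subset\mathbb R^{n_u}$ is compact and is the closure of its interior. The inputs are independent and identically distributed. Their density is bounded, is positive and continuous on $\operatorname{int}\mathcal U$, and vanishes elsewhere.

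A *word* $\mathbf u=(u_0,\dots,u_{l-1})$ is *interior* if its letters lie in $\operatorname{int}\mathcal U$. Write $F_{\mathbf u}(x)$ for the state it produces from $x$, and $G_{\mathbf u}(x)=\partial_xF_{\mathbf u}(x)$. Fix an equilibrium $\bar x=F(\bar x,\bar u)$ with $\bar u\in\operatorname{int}\mathcal U$. Let $\mathcal O$ be the set reachable from $\bar x$ by interior words, and let $\mathcal X$ be its closure. Then $F(\mathcal X\times\mathcal U)\subset\mathcal X$.

**Definition 1.** An interior word $\mathbf u$ is *regular at $x$* if, for every $v\ne0$, the map $\mathbf u'\mapsto(F_{\mathbf u'}(x),G_{\mathbf u'}(x)v)$ has rank $2d$ at $\mathbf u$.

**Assumption 1.**

1) $\mathcal X$ is compact, and every point of $\mathcal O$ can be steered to $\bar x$ by an interior word.
2) $\partial_xF$ is invertible on $\mathcal X\times\mathcal U$. For some $N_0$, the map $\mathbf u\mapsto F_{\mathbf u}(x)$ has rank $d$ at every point of $\mathcal X\times\mathcal U^{N_0}$.
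3) Some word is regular at some point of $\mathcal O$.

**Remark 1.** Condition 3) says that the inputs can move a state and an infinitesimal displacement of it independently. It fails for linear plants, but it is an open condition that can be created by an arbitrarily small smooth perturbation. To see this, take an interior word of length $d^2+N_0$ from $\bar x$, with distinct letters different from $\bar u$. Perturb only the mixed derivatives $\partial_x\partial_uF$ at the first $d^2$ points of its trajectory. This changes $d^2$ columns of the differential of $\mathbf u\mapsto(F_{\mathbf u}(\bar x),G_{\mathbf u}(\bar x))$ freely in their second component. By 2), some minor of order $d+d^2$ is then a nonzero polynomial in the perturbation. Full rank of this differential implies regularity.

The quantity to be predicted is $h(x)$, which lists the Euclidean coordinates of $x$ and the sines and cosines of its angles. After rescaling the Euclidean coordinates and modifying $F$ and $h$ away from $\mathcal X$, both are smooth on $\mathbb T^d\supset\mathcal X$. Let $L\ge1$ bound $\|\partial_xF\|$ on $\mathbb T^d\times\mathcal U$. There is $c_h>0$ with $\|\partial_xh(x)v\|\ge c_h\|v\|$ on $\mathcal X$.

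**Lemma 1.** Under Assumption 1, the following hold.

1) $\mathcal O$ is open. The law of $x_{N_0}$ has a density bounded uniformly in $x_0\in\mathcal X$. For each $\eta>0$ there is a compact $\mathcal D\subset\mathcal O$ with $\Pr(x_{N_0}\notin\mathcal D)\le\eta$ for all $x_0\in\mathcal X$.
2) For each compact $\mathcal D\subset\mathcal O$ there are $N$ and $c_{\mathcal D}>0$ with the following properties. For $x,y\in\mathcal D$ and unit vectors $v,\xi$, some word $\mathbf u$ of length $N$ is regular at $x$ and satisfies
$$F_{\mathbf u}(x)=y,\qquad |\xi^TG_{\mathbf u}(x)v|\ge c_{\mathcal D}.$$
For every measurable $E\subset\mathcal D$ and measurable unit vector field $\xi(\cdot)$, a random word of length $N$ satisfies
$$\Pr\big(F_{\mathbf u}(x)\in E,\ |\xi(F_{\mathbf u}(x))^TG_{\mathbf u}(x)v|\ge c_{\mathcal D}\big)\ge c_{\mathcal D}|E|.\tag{1}$$
3) The state chain on $\mathcal X$ has a unique invariant law $\mu$. Its density is bounded above, and bounded away from zero on compact subsets of $\mathcal O$.

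*Proof.* 1) Openness and the density bound follow from the rank condition and compactness. Let $x\in\mathcal X$ and let $\mathbf u$ be interior of length $N_0$. By the implicit function theorem, $F_{\mathbf u}(x)=F_{\mathbf u'}(x')$ for some nearby $x'\in\mathcal O$ and interior $\mathbf u'$. Hence $F_{\mathbf u}(x)\in\mathcal O$. Take for $\mathcal D$ the image of $\mathcal X$ under a compact set of interior words of probability at least $1-\eta$.

2) Since $\partial_xF$ is invertible, adding an interior prefix or suffix preserves regularity. Each $x\in\mathcal O$ can therefore be steered to $\bar x$ by a regular word. Each $y\in\mathcal O$ can be reached from $\bar x$ by a word of length at least $N_0$. By the implicit function theorem, the same lengths work for nearby $x$ and $y$. Compactness and waiting at $\bar x$ give a common length $N$.

For fixed $(x,v,y)$, the map $\mathbf u\mapsto(F_{\mathbf u}(x),G_{\mathbf u}(x)v)$ is a submersion at the word so obtained. Nearby regular words thus cover a product of balls $B(y,r)\times B(v',r)$, and the law of the pair has density bounded below there. This persists for nearby $(x,v)$, so finitely many such products suffice. For any unit $\xi$, at least half of $B(v',r)$ lies outside the slab $\{z:|\xi^Tz|<cr\}$, with $c$ depending only on $d$. Both assertions follow.

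3) Parts 1) and 2) give Doeblin's minorization by Lebesgue measure on any compact subset of $\mathcal O$. This yields existence, uniqueness and the lower bound. The upper bound follows from 1). ∎

### 2.2 Lifted Prediction under Intermittent Measurements

A *model of dimension $n$* consists of a measurable encoder $\Psi:\mathcal X\to\mathbb R^n$, measurable functions $A(u)\in\mathbb R^{n\times n}$ and $B(u)\in\mathbb R^n$, and a decoder matrix $H$. No smoothness or stability is required.

As in [1], the mode $\theta_k\in\{0,1\}$ is a Markov chain, independent of the state and inputs, and $\theta_k=0$ means that $x_k$ is measured. Assume $p_{01}>0$ and $q\triangleq p_{11}\in(0,1)$. The predictor is
$$\bar z_{k+1}=\begin{cases}\Psi(x_{k+1}),&\theta_{k+1}=0,\\ A(u_k)\bar z_k+B(u_k),&\theta_{k+1}=1.\end{cases}$$
In stationarity, the time since the last reset has law
$$\pi_0=\frac{1-q}{1-q+p_{01}},\qquad \pi_l=\pi_0p_{01}q^{l-1}\quad(l\ge1),$$
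so $cq^l\le\pi_l\le Cq^l$.

For a random word $\mathbf u$ of length $l$, put $f_l=h\circ F_{\mathbf u}$. Let $\hat f_l(x)$ be the decoded prediction obtained from $\Psi(x)$ under the same word. The stationary mean-square error is
$$J=\mathbb E\|h(x_k)-H\bar z_k\|^2=\sum_{l\ge0}\pi_l\,\mathbb E\|f_l-\hat f_l\|_\mu^2,\tag{2}$$
where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Let $J_n$ be the infimum of $J$ over all models of dimension at most $n$.

### 2.3 The Outage Exponent

For $p\ge0$, the numbers $m_l(p)=\sup_{x\in\mathcal X}\mathbb E\|G_{\mathbf u}(x)\|^p$, with $\mathbf u$ of length $l$, are submultiplicative in $l$. Define
$$\Lambda(p)=\lim_{l\to\infty}\frac{\log m_l(p)}{l}=\inf_{l\ge1}\frac{\log m_l(p)}{l},\qquad \kappa=\sup\{p\ge0:qe^{\Lambda(p)}<1\}.$$
The function $\Lambda$ is finite and convex, with $\Lambda(0)=0$. Hence $\kappa\in(0,\infty]$, and $qe^{\Lambda(p)}$ is below one for $p<\kappa$ and above one for $p>\kappa$.

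## 3 Main Results

### 3.1 Open-Loop Propagation of Short Segments

Fix $r_0\in(0,1]$. For $x\in\mathbb T^d$ and $\|t\|\le r_0$, consider the curves
$$\sigma_k(\tau)=F_{(u_0,\dots,u_{k-1})}(x+\tau t),\qquad\tau\in[0,1].$$
Let $j\in\{1,2,\dots,\infty\}$ be the first index at which $\sup_\tau\|\sigma_j'\|>r_0$. Until that time, higher derivatives grow subexponentially.

**Lemma 2.** For every integer $s\ge1$ and every $\epsilon>0$ there is $C$, independent of $x$, $t$ and the inputs, such that for all finite $l\le j$,
$$\sup_\tau\|\sigma_l^{(s)}\|+\sup_\tau\|(h\circ\sigma_l)^{(s)}\|\le Ce^{\epsilon l}.$$

*Proof.* For $k\le j$ we have $\sup\|\sigma_k'\|\le L$. Fix an integer $S>s+1$ and put $a_k=1+\sup\|\sigma_k^{(S)}\|$. The Landau–Kolmogorov inequality on $[0,1]$ [23], applied to $\sigma_k'$, gives
$$\sup\|\sigma_k^{(i)}\|\le C_S\,a_k^{(i-1)/(S-1)},\qquad 1\le i\le S.\tag{3}$$
By the chain rule, $\sigma_{k+1}^{(S)}$ equals $\partial_xF\,\sigma_k^{(S)}$ plus terms containing at least two derivatives of $\sigma_k$, whose orders sum to $S$. By (3), these terms are $O(a_k^{(S-2)/(S-1)})$. Young's inequality gives $a_{k+1}\le2La_k+C_S$, so $a_l\le C_S(2L)^l$.

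The base $2L$ does not depend on $S$. Substituting into (3), taking $S$ large and applying the chain rule to $h$ proves the claim. ∎

Throughout, $\psi$ is a real even Schwartz function on $\mathbb R^d$. Its Fourier transform takes values in $[0,1]$, equals one for $\|\xi\|\le1/2$, and vanishes for $\|\xi\|\ge1$. Set $\psi_K(t)=K^d\psi(Kt)$.

### 3.2 Accuracy of the Fourier Model

Let $\mathcal V_K$ be spanned, on $\mathcal X$, by the components of $h$ and the real trigonometric polynomials with frequencies $\|\xi\|\le K$. Let $\Pi$ be the $L^2(\mu)$-orthogonal projection onto $\mathcal V_K$. Choose a basis $\Psi$ of $\mathcal V_K$ and define
$$A(u)\Psi=\Pi\big(\Psi\circ F(\cdot,u)\big),\qquad B=0,\qquad H\Psi=h.$$
This is the infinite-data EDMD model [3] for each input value. Its dimension is at most $CK^d$. Denote its error by $J^{\mathrm F}(K)$.

**Theorem 1.** Under Assumption 1, for every $p<\kappa$ there is $C$ such that $J^{\mathrm F}(K)\le CK^{-p}$ for all $K\ge1$.

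*Proof.* **1) Reduction to projection errors.** Let $f'_{l-1}$ and $\hat f'_{l-1}$ be built from the inputs $u_1,\dots,u_{l-1}$. Then
$$f_l-\hat f_l=(I-\Pi)f_l+\Pi\big[(f'_{l-1}-\hat f'_{l-1})\circ F(\cdot,u_0)\big].$$
The two terms are orthogonal. Since $\mu$ is invariant and $u_0$ is independent of the later inputs, the errors $e_l=\mathbb E\|f_l-\hat f_l\|_\mu^2$ satisfy $e_0=0$ and
$$e_l\le e_{l-1}+\mathbb E\|(I-\Pi)f_l\|_\mu^2.$$
Summing with weights $q^l$ gives
$$J^{\mathrm F}(K)\le C\sum_{l\ge0}q^l\,\mathbb E\|(I-\Pi)f_l\|_\mu^2.\tag{4}$$

**2) Short segments are rarely stretched during an outage.** Fix $p'\in(p,\kappa)$ with $p'>0$, and $l_0$ with $q^{l_0}m_{l_0}(p')<1$. Choose $r_0$ so small that this inequality persists when the supremum is taken over the closed $r_0$-neighborhood $\mathcal X'$ of $\mathcal X$. By the Markov property, there is $\epsilon>0$ with $qe^{2\epsilon}<1$ such that, for every initial point $y$ with trajectory $y_k$,
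$$q^l\,\mathbb E\big[\|G_{\mathbf u}(y)\|^{p'};\ y_k\in\mathcal X'\text{ for }k<l\big]\le Ce^{-2\epsilon l}.\tag{5}$$

Take $x\in\mathcal X$ and a segment of length $r\le r_0$. On $\{j=l\}$, the curves $\sigma_k$ with $k<l$ lie in $\mathcal X'$. By Lemma 2 with $s=2$, we also have $\|\sigma_l'\|\ge r_0/2$ on an interval of length $ce^{-\epsilon l}$. Thus, on this event,
$$1\le Ce^{\epsilon l}r^{p'}\int_0^1\|G_{\mathbf u}(x+\tau t)\|^{p'}d\tau.$$
Together with (5), this gives
$$\mathbb E\,q^j\le Cr^{p'}.\tag{6}$$

**3) Approximation.** Following the usual Jackson construction [23], put
$$\Delta_tf(x)=\sum_{i=0}^s(-1)^i\binom si f(x+it),\qquad \mathcal Rf(x)=\int\Delta_tf(x)\,\psi_K(t)\,dt.$$
The components of $f-\mathcal Rf$ belong to $\mathcal V_K$. Choose $\delta>0$ with $(1-2\delta)p'\ge p$ and $\delta<1/2$, and then $s$ with $2\delta s\ge p$.

Let $K$ be large and $\|t\|\le K^{\delta-1}$. Consider the segment from $x$ in direction $t$, of length $r=K^{2\delta-1}$. Then $\Delta_tf_l(x)$ is an $s$-th difference of $h\circ\sigma_l$ with step at most $K^{-\delta}$. Its norm is at most $CK^{-\delta s}e^{\epsilon l}$ for $l<j$, by Lemma 2, and at most $C$ for $l\ge j$. By (6),
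$$\sum_lq^l\,\mathbb E\|\Delta_tf_l(x)\|^2\le C(K^{-2\delta s}+r^{p'})\le CK^{-p}.$$
The integral of $|\psi_K|$ over $\|t\|>K^{\delta-1}$ decays faster than every power of $K$. Cauchy–Schwarz in $t$ therefore gives $\sum_lq^l\mathbb E\|\mathcal Rf_l(x)\|^2\le CK^{-p}$, uniformly on $\mathcal X$. Substitution into (4) completes the proof. ∎

### 3.3 High-Frequency Content Created by Outages

The converse has two steps. This subsection shows that outages create high-frequency content in $f_l$. The next shows that no encoder can compress it.

**Lemma 3.** Let $\kappa<p<\infty$. Every sufficiently large compact set $\mathcal D\subset\mathcal O$ has nonempty interior and the following properties.

1) $\|G_{\mathbf u}(x)\|$ is unbounded over interior words and points with $x,F_{\mathbf u}(x)\in\mathcal D$.
2) For each $K\ge2$ there is a length $l\le C\log K$ such that, for all $x\in\mathcal D$ and unit $v$,
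$$q^l\Pr(\|G_{\mathbf u}(x)v\|>K)\ge cK^{-p}.\tag{7}$$

*Proof.* Put $\Theta=L^{pN_0}$, and let $\mathcal D$ contain a ball and the set of Lemma 1, part 1), for $\eta=1/(2\Theta)$. For words of length $l$, define
$$\beta_l=\mathbb E\int_{\mathcal D}\|G_{\mathbf u}(x)\|^p\,\mathbf 1\{F_{\mathbf u}(x)\in\mathcal D\}\,dx.$$

Observe a trajectory from $\mathcal X$ at times $iN_0$, $1\le i\le I$. Split according to its first and last visits $i_1\le i_2$ to $\mathcal D$. On the event of no earlier visit, the state at index $i_1$ has density at most $C\eta^{i_1-1}$. The conditional probability of no visit after $i_2$ is at most $\eta^{I-i_2}$. Including the event of no visit at all,
$$m_{IN_0}(p)\le(\eta\Theta)^I+C\sum_{i_1\le i_2}(\eta\Theta)^{i_1-1+I-i_2}\beta_{(i_2-i_1)N_0}\le1+C\max_{l\le IN_0}\beta_l.$$
Since $m_l(p)\ge e^{l\Lambda(p)}$ and $\Lambda(p)>0$, there are arbitrarily large $l$ with $\beta_l\ge ce^{l\Lambda(p)}$.

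For such $l$, let
$$\gamma(R)=\mathbb E\,\big|\{x\in\mathcal D:F_{\mathbf u}(x)\in\mathcal D,\ \|G_{\mathbf u}(x)\|\ge R\}\big|.$$
Splitting $[1,L^l]$ into dyadic intervals gives an $R$ with $R^p\gamma(R)\ge ce^{l\Lambda(p)}/l$. Along these $l$, both $R$ and $q^lR^p\gamma(R)$ tend to infinity. This proves 1).

Now consider a *round* of $N+l$ steps from a point of $\mathcal D$, with $N$ as in Lemma 1. Condition on its last $l$ inputs. Apply (1), with $E$ the set in the definition of $\gamma(R)$ and $\xi(y)$ a leading right singular vector of the $l$-step Jacobian at $y$. With probability at least $c_{\mathcal D}\gamma(R)$, the round ends in $\mathcal D$ and multiplies the length of a given tangent vector by at least $R_1=c_{\mathcal D}R$.

Fix $l$ so large that $R_1\ge2$ and $q^{N+l}c_{\mathcal D}\gamma(R)\ge R_1^{-p}$. After $i$ rounds,
$$q^{i(N+l)}\Pr(\|G_{\mathbf u}(x)v\|\ge R_1^i)\ge R_1^{-pi}.$$
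The least $i$ with $R_1^i>K$ gives (7). ∎

**Remark 2.** The same rounds show that $\kappa<\infty$ whenever $\mathcal O$ contains an equilibrium, with interior input, whose linearization has spectral radius above one. Take for $\mathcal D$ a ball around it. For some $l$ and $R$ one has $c_{\mathcal D}R\ge2$ and $\gamma(R)>0$. Then $m_{i(N+l)}(p)\ge(2^pc_{\mathcal D}\gamma(R))^i$, so $\Lambda(p)\to\infty$.

Fix $p$ and $\mathcal D$ as in Lemma 3. Let $\chi:\mathbb T^d\to[0,1]$ be smooth, supported in $\mathcal O$ and equal to one near $\mathcal D$. If $\mathcal O=\mathbb T^d$, take $\mathcal D=\mathbb T^d$ and $\chi=1$. Define the high-frequency energy
$$\mathcal E(K)=\sum_{l\ge0}q^l\,\mathbb E\|P_K^\perp(\chi f_l)\|^2<\infty.$$

**Lemma 4.** For every $p'>p$ there is $c>0$ such that $\mathcal E(K)\ge cK^{-p'}$ for all $K\ge1$.

*Proof.* By monotonicity it suffices to treat large $K$. Fix a unit vector $v$. Use the segments of Section 3.1 with $r_0=1$, $x\in\mathcal D$ and $t=v/K$. They lie in $\{\chi=1\}$, so their images lie in $\mathcal X$. Put
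$$g_k=\chi f_k-\psi_{2c_1K}*(\chi f_k).$$
Then $\|g_k\|\le\|P_{c_1K}^\perp(\chi f_k)\|$. Since the $f_k$ are uniformly bounded, the convolution has derivative at most $Cc_1$ with respect to $\tau$ along the segment. Choose $c_1$ so that this is at most $c_h/4$.

Take $l$ from (7), and suppose $\|G_{\mathbf u}(x)v\|>K$. Then $j\le l$, and $\|(h\circ\sigma_j)'(\tau_*)\|\ge c_h$ at some $\tau_*$. By Lemma 2, this derivative differs from its value at $\tau_*$ by at most $c_h/4$ on an interval of length $ce^{-\epsilon j}$. On that interval, the component of $g_j(x+\tau t)$ along a fixed unit vector has derivative at least $c_h/2$. Consequently,
$$\sum_kq^k\int_0^1\|g_k(x+\tau t)\|^2d\tau\ge c\,q^je^{-3\epsilon j}\ge c\,q^le^{-3\epsilon l}.$$
Take expectations and integrate over $x\in\mathcal D$. By (7), $\mathcal E(c_1K)\ge ce^{-3\epsilon l}K^{-p}$. Since $l\le C\log K$ with $C$ independent of $\epsilon$, the claim follows by choosing $\epsilon$ small. ∎

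### 3.4 Limits of Learned Encoders and the Scaling Law

The next lemma concerns an arbitrary observable and an arbitrary subspace. Its proof constructs test functions that correlate with the propagated observable, but hardly correlate with any fixed function.

**Lemma 5.** There are $N_1$ and $C$ with the following property. Let $f$ be a smooth scalar function on $\mathbb T^d$ with $|f|\le\sup\|h\|$. Let $\mathcal V\subset L^2(\mu)$ have dimension at most $n$. For a random word $\mathbf u$ of length $N_1$, let $\phi_{\mathbf u}\in\mathcal V$ be measurable in $\mathbf u$, and put $\varepsilon^2=\mathbb E\|f\circ F_{\mathbf u}-\phi_{\mathbf u}\|_\mu^2$. Then, for all $M$ and $K\ge1$,
$$\|P_K^\perp(\chi f)\|^2\le C\varepsilon^2+\frac{Cn}{K^d}\Big(\varepsilon^2+\mathbb E\|P_K^\perp(\chi\cdot f\circ F_{\mathbf u})\|^2\Big)+C_MK^{-2M}.\tag{8}$$

*Proof.* **1) Words that expand a given frequency.** Let $c'$ be the constant of Lemma 1, part 2), for $\operatorname{supp}\chi$. By Lemma 3, some interior word starts at a point $x_*\in\mathcal D$, ends in $\mathcal D$ and has Jacobian norm above $2/c'$. Append a word from Lemma 1, taking for $v$ the leading left singular vector of that Jacobian. This gives a length $N_1$ such that, for each $y\in\operatorname{supp}\chi$ and unit $\xi$, some word of length $N_1$ is regular at $x_*$ and satisfies
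$$F_{\mathbf u}(x_*)=y,\qquad\|G_{\mathbf u}(x_*)^T\xi\|>2.$$

Fix $\xi$. By compactness, there is a smooth function $w_1(\mathbf u)\ge0$ whose compact support consists of regular words satisfying this inequality, and whose push-forward under $\mathbf u\mapsto F_{\mathbf u}(x_*)$ has positive density on $\operatorname{supp}\chi$. These properties persist for $x$ in a small ball $\mathcal B\subset\{\chi=1\}$ around $x_*$, and for directions in an open cone $\Gamma$ around $\xi$.

Shrink $\mathcal B$ so that, for $x,x+rv\in\overline{\mathcal B}$ with $\|v\|=1$ and $r\ge0$, the map
$$\mathbf u\longmapsto(a,b)=\Big(F_{\mathbf u}(x),\ \int_0^1G_{\mathbf u}(x+\tau rv)v\,d\tau\Big)\tag{9}$$
is a submersion on $\operatorname{supp}w_1$. This is possible by regularity. Note that $F_{\mathbf u}(x+rv)=a+rb$.

Choose a smooth bump $w_0\ge0$, compactly supported in $\mathcal B$. Let $\omega$ be the density of the push-forward of $w_0(x)w_1(\mathbf u)\,dx\,d\mathbf u$ under $F_{\mathbf u}(x)$. It is smooth, and positive on $\operatorname{supp}\chi$. The smooth weight $w=w_0w_1\cdot(\chi/\omega)(F_{\mathbf u}(x))$ satisfies
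$$\iint w(x,\mathbf u)\,\varphi(F_{\mathbf u}(x))\,dx\,d\mathbf u=\int\chi\varphi\qquad\text{for all integrable }\varphi.\tag{10}$$
Finitely many cones $\Gamma$ cover all directions. Replace them by disjoint subsets that still cover, and treat each separately.

**2) Test functions.** Let $g$ be the part of the Fourier series of $\chi f$ with frequencies in $\Gamma\cap\{\|\xi\|>K\}$. Define
$$T_{\mathbf u}=w(\cdot,\mathbf u)\,g\circ F_{\mathbf u},\qquad Y_{\mathbf u}=\chi\cdot f\circ F_{\mathbf u}.$$
Since $\chi=1$ on $\mathcal B$, identity (10) gives
$$\int\langle Y_{\mathbf u},T_{\mathbf u}\rangle\,d\mathbf u=\|g\|^2,\qquad\int\|T_{\mathbf u}\|^2d\mathbf u\le C\|g\|^2.\tag{11}$$

For $\xi\in\Gamma$ and $\|\xi\|>K\ge\|\zeta\|$, the phase $\xi^TF_{\mathbf u}(x)-\zeta^Tx$ has gradient of norm at least $\|\xi\|$ on the support of $w$. Repeated integration by parts bounds its oscillatory integral against $w$ by $C_{M'}\|\xi\|^{-M'}$, for any $M'$. Summing over $\xi$ and $\zeta$ by Cauchy–Schwarz gives
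$$\|P_KT_{\mathbf u}\|\le C_MK^{-M}\|g\|.\tag{12}$$

**3) No fixed function captures the test functions.** Consider the kernel
$$\mathsf k(x,x')=\int T_{\mathbf u}(x)\overline{T_{\mathbf u}(x')}\,d\mathbf u,$$
which vanishes unless $x,x'\in\mathcal B$. Write $x'=x+rv$. The maps (9) form a compact smooth family of submersions. Hence the push-forward of $w(x,\mathbf u)w(x',\mathbf u)\,d\mathbf u$ has a density $\mathsf p(a,b)$ whose support and derivatives of every order are bounded uniformly in $x,x'$. Therefore
$$\mathsf k(x,x')=\iint g(a)\overline{g(a+rb)}\,\mathsf p(a,b)\,da\,db.$$
Expanding $g$ in Fourier series and integrating by parts in $a$ and $b$ yields
$$|\mathsf k(x,x')|\le C\sum_{\xi,\xi'}\frac{|\hat g(\xi)|\,|\hat g(\xi')|}{(1+\|\xi-\xi'\|)^{d+1}(1+r\|\xi'\|)^{d+1}}\le\frac{C\|g\|^2}{(1+Kr)^{d+1}}.$$
The last step uses $\|\xi'\|>K$ and Young's convolution inequality. Schur's test now gives, for every $\varphi\in L^2$,
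$$\int|\langle\varphi,T_{\mathbf u}\rangle|^2d\mathbf u\le CK^{-d}\|g\|^2\|\varphi\|^2.\tag{13}$$

**4) Conclusion.** Decompose
$$Y_{\mathbf u}=P_KY_{\mathbf u}+P_K^\perp(Y_{\mathbf u}-\chi\phi_{\mathbf u})+P_K^\perp(\chi\phi_{\mathbf u}),$$
and insert this into the identity in (11). The densities of $\mu$ on $\operatorname{supp}\chi$ and of the word on $\operatorname{supp}w_1$ are bounded below.

By (12), the first term contributes at most $C_MK^{-M}\|g\|$. By (11), the second contributes at most $C\varepsilon\|g\|$.

The third lies in the fixed space $P_K^\perp(\chi\mathcal V)$, of dimension at most $n$. Its norm is at most $\|P_K^\perp Y_{\mathbf u}\|+\|Y_{\mathbf u}-\chi\phi_{\mathbf u}\|$. Summing (13) over an orthonormal basis of that space bounds its contribution by
$$C(nK^{-d})^{1/2}\|g\|\,\big(\varepsilon^2+\mathbb E\|P_K^\perp Y_{\mathbf u}\|^2\big)^{1/2}.$$
Divide by $\|g\|$, square, and sum over the cones to obtain (8). ∎

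**Theorem 2.** Suppose Assumption 1 holds, with inputs and outages as in Section 2.

1) **Scaling law.** If $\kappa<\infty$, then for every $\delta>0$ there are $c,C>0$ such that
$$c\,n^{-\kappa/d-\delta}\le J_n\le C\,n^{-\kappa/d+\delta}\qquad\text{for all }n\ge1.$$
If $\kappa=\infty$, then $J_n$ decays faster than every power of $n$. The Fourier model attains these upper bounds.

2) **Constant-factor optimality.** If $\mathcal O=\mathbb T^d$ and $\kappa<\infty$, there are $C_0,C$ such that
$$J^{\mathrm F}(C_0n^{1/d})\le CJ_n\qquad\text{for all }n\ge1.$$
The model on the left has dimension at most $Cn$.

*Proof.* The upper bounds follow from Theorem 1. For the lower bound, fix $p>\kappa$ and a model of dimension at most $n$ with $J<\infty$. For almost every word, each component of its prediction lies in
$$\mathcal V=\operatorname{span}\{1,\Psi_1,\dots,\Psi_n\}\cap L^2(\mu),$$
which has dimension at most $2n$.

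Split a word of length $N_1+l$ into its first $N_1$ letters $\mathbf u$ and the remainder $\mathbf u'$. Conditionally on $\mathbf u'$, apply Lemma 5 to each component $f$ of $h\circ F_{\mathbf u'}$. Take for $\phi_{\mathbf u}$ the corresponding component of $\hat f_{N_1+l}$. Average over $\mathbf u'$, multiply by $q^l$ and sum over $l$. By (2),
$$\mathcal E(K)\le CJ+CnK^{-d}\big(J+\mathcal E(K)\big)+C_MK^{-2M}.$$
Choose $K=C_0n^{1/d}$, with $C_0$ so large that $CnK^{-d}\le1/2$. The term containing $\mathcal E(K)$ on the right can then be absorbed. For $M>p$, Lemma 4 allows the last term to be absorbed as well, once $n$ exceeds a threshold independent of the model. Hence
$$J_n\ge c\,\mathcal E(C_0n^{1/d}).\tag{14}$$
Since $J_n$ is nonincreasing, (14) extends to all $n$ after reducing $c$. Lemma 4, with $p$ and $p'$ close to $\kappa$, proves 1).

If $\mathcal O=\mathbb T^d$, then $\chi=1$. As $\mu$ has bounded density, (4) gives $J^{\mathrm F}(K)\le C\mathcal E(K)$. Combining this with (14) proves 2). ∎

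**Corollary 1.** Suppose in addition that $\kappa<\infty$, and fix $\bar a$ with $q\bar a^2<1$. For every $\delta>0$ there is $c>0$ such that every $n$-dimensional model with $H\Psi=h$, $\|H\|\le1$ and $\sup_u\|A(u)\|\le\bar a$ has residual
$$\varepsilon_{\mathrm{model}}\triangleq\sup_{\mathcal X\times\mathcal U}\|\Psi(F(x,u))-A(u)\Psi(x)-B(u)\|\ge c\,n^{-\kappa/(2d)-\delta}.$$

*Proof.* The latent error $l$ steps after a reset is at most $l\max(1,\bar a)^l\varepsilon_{\mathrm{model}}$. Thus $J\le C\varepsilon_{\mathrm{model}}^2$, and Theorem 2 applies. ∎

**Remark 3.** The lower bound uses only that the prediction is a linear combination of $n+1$ fixed functions of the last measured state. It therefore covers direct multi-step predictors whose coefficients depend arbitrarily on the inputs and the outage length. It also bounds from below any error guarantee that is uniform over input sequences.

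**Remark 4.** The inputs are responsible for the power law. For an autonomous map, the encoder $(h,h\circ F,\dots,h\circ F^{m-1})$ with a shift matrix has error $O(q^m)$, which is exponentially small in its dimension. In contrast, suppose the controlled plant has a positive top Lyapunov exponent $\lambda$ under the random inputs. Jensen's inequality gives $\Lambda(p)\ge p\lambda$, so $\kappa\le\log(1/q)/\lambda$. Reaching $J\le\varepsilon$ then requires, as $\varepsilon\to0$,
$$\log n\ge\Big(\frac{d\lambda}{\log(1/p_{11})}-o(1)\Big)\log\frac1\varepsilon .$$
For persistent outages, this coefficient is approximately the product of the state dimension, the Lyapunov exponent and the mean outage length.

## 4 Analytical Validation

Assumption 1 can be checked directly on simple plants. For example, take $x^+=a\tanh x+u$, with $a>1$ and $|u|\le2a$. Its reachable set is bounded, and $u=-a\tanh x$ returns any state to the origin. A two-letter interior word with nonzero intermediate state is regular. The origin is unstable, so Remark 2 gives $\kappa<\infty$.

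For an example with an explicit exponent, consider a ring of $d\ge2$ rotors,
$$x_i^+=x_i+a\sin x_i+b\sin x_{i-1}+u_i\pmod{2\pi},\qquad 0<b<a,\quad a+b<1,$$
with $u$ uniform on $[-\pi,\pi]^d$. Let $S$ be the cyclic shift and $W=aI+bS$. The one-step Jacobian is $G(x)=I+W\operatorname{diag}(\cos x_i)$, which is invertible. Any two states are joined by an interior word of length two. Hence $\mathcal O=\mathbb T^d$, and conditions 1) and 2) of Assumption 1 hold.

To check condition 3), hold all angles at $\vartheta$ for $2d$ steps, with $\cos\vartheta$ small and nonzero. Use the successive states as coordinates for the inputs, and put $G=I+W\cos\vartheta$. Varying the first angle at time $k$ changes the final tangent vector by a nonzero constant times
$$(G^kv)_1\,G^{2d-1-k}We_1,\qquad1\le k\le2d-1,$$
and leaves the final state unchanged. It suffices to show that these vectors span $\mathbb R^d$ for every $v\ne0$.

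The circulant matrix $G$ has distinct eigenvalues close to one, its eigenvectors have no zero entries, and $W$ is invertible. For $\xi\ne0$, each of the sequences $(G^kv)_1$ and $\xi^TG^{2d-1-k}We_1$ is therefore a nontrivial combination of $d$ geometric sequences. Each has at most $d-1$ zeros in the stated range. Indeed, the relevant generalized Vandermonde determinants are ordinary Vandermonde determinants times Schur polynomials, which are positive at $(1,\dots,1)$. Some $k$ makes both sequences nonzero, so no $\xi\ne0$ annihilates all the vectors. The word is regular.

The states $x_1,x_2,\dots$ are independent and uniform, and
$$\mathbb E\|G(x)v\|^2=\Big(1+\frac{a^2+b^2}2\Big)\|v\|^2.$$
Thus $\Lambda(2)=\log(1+(a^2+b^2)/2)$. Theorem 2 gives
$$J_n=n^{-2/d+o(1)}\qquad\text{when}\qquad p_{11}=\frac1{1+(a^2+b^2)/2}.$$

Now remove the coupling but keep this channel. Each rotor is a scalar plant satisfying Assumption 1, with $\Lambda(2)=\log(1+a^2/2)$ and hence $\kappa>2$. By Theorem 1, a block-diagonal model achieves $J_n=O(n^{-2})$. For ten rotors, a small error $\varepsilon$ therefore needs at most $O(\varepsilon^{-1/2})$ latent states without coupling. With coupling, however weak, it needs $\varepsilon^{-5+o(1)}$.

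## 5 Conclusion

For smooth controllable plants satisfying Assumption 1 and driven by independent inputs, the optimal scaling exponent of lifted linear prediction under Markov outages is $\kappa/d$. It is determined by the moments of open-loop stretching, the persistence of the outages and the state dimension. A fixed Fourier dictionary attains it, so learning the encoder cannot improve it.

The results concern exact state measurements, linear decoders and prediction error. They do not determine closed-loop cost, the amount of training data, or the sharp rate when $\kappa=\infty$. The attaining model depends nonlinearly on the input, so it need not give a convex predictive control problem.
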